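\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}[1][Proof]{\par\textit{#1}: }{\hfill$\square$\par}

\begin{document}
\title{Optimal Measurement Bounds and a Universal Decoder for Generalized Sparsity in Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized sparsity measures the tail of a signal with a regularizer $R$, such as one induced by a Compound Gaussian (CG) prior, in place of the $\ell_1$ norm. We determine what this change is worth. For every CG regularizer and every continuous, monotone, subadditive regularizer, the number of linear measurements necessary and sufficient for instance-optimal recovery of order $K$ in $\mathbb{R}^n$ is, up to absolute constants,
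\[
K\,\sup_{t>0}\ \frac{R(t)}{\int_0^1R\big(t(K/n)^u\big)\,du}.
\]
For subadditive $R$ this is also the number of rows needed for the null space property, and both results extend to an additive slack. One random matrix and one polynomial-time decoder, neither depending on $R$, attain the recovery bound for all $R$ at once, provided the number of rows is at least polylogarithmic in $n$. From $O(k)$ measurements, the decoder has Euclidean error $O(\min_{s\le k}(n/k)^{s/k}\sigma_s)$ with high probability, where $\sigma_s$ is the best $s$-term error. We show that this is optimal for every prescribed decay of $\sigma_s$.
\end{abstract}

\section{Introduction}
In tomography, magnetic resonance imaging and radar, measurements are expensive, and prior knowledge of the unknown is used to make do with fewer of them. The basic model is
\begin{equation}\label{eq:model}
\vec y=A\vec c,
\end{equation}
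with unknown $\vec c\in\mathbb{R}^n$, sensing matrix $A\in\mathbb{R}^{m\times n}$ and $m\ll n$.

Compressive sensing (CS) takes the prior knowledge to be that $\vec c$ is close to a $K$-sparse vector. When closeness is measured in $\ell_1$, the required number of measurements is of order $K\log(n/K)$, and efficient decoders attain it \cite{CDD,DIPW}. The same is true in $\ell_2$ if success is required with high probability for each signal \cite{CDD,GLPS}.

Algorithms built on Compound Gaussian (CG) priors improve on CS in imaging experiments \cite{LRC}. To account for this, Raj, O'Dowd, Huber and Mhaskar \cite{ROHM} defined sparsity relative to a subadditive regularizer $R$. They introduced a weak null space property, with an additive slack $\delta$, under which minimizing $R$ recovers generalized sparse vectors.

Three questions remain open there. The weak null space property is a hypothesis, and the number of measurements it requires is not determined, so it is unclear when $R$ offers any saving over $\ell_1$. The algorithmic guarantee assumes convexity of a smoothed objective. Finally, many CG regularizers are not subadditive, and \cite{ROHM} asks for a theory that includes them.

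This paper gives a formula for the number of measurements, valid for all CG regularizers, and a single fast decoder that attains it (Theorem~\ref{thm:law}). The formula says that $R$ saves measurements to the extent that it is flat over a range of scales of ratio $n/K$. It rests on a result that involves no regularizer (Theorem~\ref{thm:profile}): with a number of measurements of order $k$, the best attainable Euclidean error is of order
\begin{equation}\label{eq:E}
\E_k(\vec c):=\min_{0\le s\le k}\Big(\frac nk\Big)^{s/k}\sigma_s(\vec c)_2 .
\end{equation}
Taking $s\approx k/\log(n/k)$ gives the classical guarantee. Taking $s=k$ gives recovery of $k$-sparse signals with no logarithmic factor, and with the tail amplified by only $O(n/k)$.

Vectors are written in bold, $[n]=\{1,\dots,n\}$, and $\vec c_S$ is $\vec c$ with the entries outside $S$ set to zero. The map $H_s$ keeps $s$ entries of largest magnitude. For a scalar function $R$ we put $R(\vec c)=\sum_jR(c_j)$ and
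\[
\sigma_s(\vec c)_p=\norm{\vec c-H_s\vec c}_p,\qquad \sigma_s(\vec c)_R=R(\vec c-H_s\vec c).
\]
The letter $C$ denotes absolute constants that may change between occurrences, and $\asymp$ is equality up to such constants.

Section~\ref{sec:back} gives background and earlier work. Section~\ref{sec:main} states the main theorems and links \eqref{eq:E} to regularizers. Section~\ref{sec:cg} applies them to CG priors. Section~\ref{sec:nsp} treats the weak null space property, Section~\ref{sec:alg} the fast decoder, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:disc} lists limitations and open questions. The standard facts (F1)--(F5) that we use are stated in the Appendix.

\section{Background}\label{sec:back}
A \emph{scheme} with $m$ rows is a random pair $(A,\Delta)$, drawn independently of the signal, where $A\in\mathbb{R}^{m\times n}$ and $\Delta:\mathbb{R}^m\to\mathbb{R}^n$ is measurable. Deterministic pairs are included.

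In the terminology of \cite{ROHM}, $\vec c$ is $(K,R,\epsilon)$-\emph{sparse} if $\sigma_K(\vec c)_R\le\epsilon$. The pair $(A,R)$ has the $(K,\gamma,\delta)$-\emph{weak null space property} if
\begin{equation}\label{eq:nsp}
R(\vec h_S)\le\gamma R(\vec h_{[n]\setminus S})+\delta
\end{equation}
for all $\vec h\in\ker A$ and all $|S|\le K$.

\subsection{CG Regularizers}
A CG variable is the product of a standard Gaussian and an independent positive variable $Z$. If its density $f$ is finite at the origin, the maximum a posteriori estimate uses the regularizer
\begin{equation}\label{eq:cg}
R(x)=\ln\frac{f(0)}{f(x)}=-\ln\int_0^\infty e^{-x^2/2z^2}\,d\mu(z).
\end{equation}
Here $\mu$ is the law of $Z$ reweighted by $1/z$ and normalized to have mass one.

\subsection{Earlier Work}
Null space properties for general sparsity measures are studied in \cite{GN}, and their relation to ideal decoders in \cite{CDD,BDPPG}. The closest measurement bounds concern $R=|x|^p$ with $p\le1$. Chartrand and Staneva \cite{CS} showed that $\ell_p$ minimization succeeds with $C_1(p)K+pC_2(p)K\log(n/K)$ Gaussian rows. Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} proved a lower bound of order $pK\log(n/K)$. The decoder there is a nonconvex global minimization. We know of no earlier formula for general $R$, and of no polynomial-time decoder attaining \eqref{eq:E}.

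Exactly sparse vectors can be decoded quickly from $O(K)$ measurements; see for example \cite{SHOFA}. Spatial coupling \cite{KP,KMSSZ,DJM} removes the logarithm with robustness to noise, in the limit of large $n$ and for a decoder that knows the distribution of the entries.

Our matrix combines spatial coupling with geometric column gains, as used in sparse superposition codes \cite{JB}; see also \cite{XC}. The decoder is a form of iterative hard thresholding \cite{BD} with decreasing thresholds \cite{Nd}, followed by cross validation \cite{Ward}. Our lower bound uses the layered signals of \cite{DIPW} and a channel capacity argument as in \cite{PW}. The noise in our argument must be sparse, because a concave $R$ charges heavily for dense noise.

\section{Generalized sparsity and the number of measurements}\label{sec:main}

\begin{definition}
A regularizer $R:\mathbb{R}\to[0,\infty)$ is \emph{admissible} if it is continuous, even, nondecreasing on $[0,\infty)$, zero only at the origin, and satisfies
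\begin{equation}\label{eq:growth}
R(\lambda x)\le2\lambda^pR(x)\qquad(\lambda\ge1)
\end{equation}
with $p=2$.
\end{definition}

A nondecreasing subadditive $R$ satisfies \eqref{eq:growth} with $p=1$, because $R(\lambda x)\le\lceil\lambda\rceil R(x)$. Monotonicity and \eqref{eq:growth} give
\begin{equation}\label{eq:tangent}
R(x)\le R(t)\big(1+2|x/t|^p\big)\qquad(t>0).
\end{equation}
Bounding a sum by a multiple of its largest term gives
\begin{equation}\label{eq:quasi}
\begin{aligned}
R(x+y)&\le8\big(R(x)+R(y)\big),\\
R(x+y+z)&\le18\big(R(x)+R(y)+R(z)\big).
\end{aligned}
\end{equation}

\begin{definition}
Let $N=n/K\ge4$ and $\epsilon\ge0$. The \emph{cost} of $R$ is
\[
\Psi(\epsilon):=\sup_{t>0:\,R(t)>\epsilon}\frac{R(t)}{\overline R(t)},\qquad
\overline R(t):=\int_0^1R(tN^{-u})\,du,
\]
with $\sup\emptyset=0$.
\end{definition}

By monotonicity and \eqref{eq:growth},
\begin{equation}\label{eq:range}
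1\le R(t)/\overline R(t)\le5\ln N .
\end{equation}

\begin{definition}
For $\Gamma\ge1$, a scheme is $(K,R,\Gamma,\delta)$-\emph{accurate} if for each $\vec c$, with probability at least $1/2$,
\[
R\big(\Delta(A\vec c)-\vec c\big)\le\Gamma\big(\sigma_K(\vec c)_R+\delta\big).
\]
\end{definition}

Such a scheme recovers a $(K,R,\epsilon)$-sparse vector to within $\Gamma(\epsilon+\delta)$. We can now state the two main theorems. By a \emph{Gaussian matrix} we mean one with independent $\mathcal N(0,1/m)$ entries.

\begin{theorem}\label{thm:profile}
Let $1\le k\le n$, and write $\tilde{\vec c}=\Delta(A\vec c)$.
\begin{enumerate}
\item A Gaussian matrix with $m\ge8k$ rows has a decoder such that, for each $\vec c$, we have $\norm{\tilde{\vec c}-\vec c}_2\le30\,\E_k(\vec c)$ with probability at least $1-2e^{-k}$.
\item Let $L=\lceil\log_2(4n/k)\rceil$ and suppose $k\ge L^2$. There is a random matrix with at most $Ck$ rows and a decoder with the following property. Given $U>0$ and an integer $B\ge1$, the decoder uses $O(kn(B+L)^2)$ arithmetic operations, and for each $\vec c$ with $\norm{\vec c}_2\le U$,
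\[
\norm{\tilde{\vec c}-\vec c}_2\le C\big(\E_k(\vec c)+2^{-B}U\big)
\]
with probability at least $1-C(B+L)Le^{-k/L^2}$.
\item Suppose $\log_2(n/k)\le k\le n/C$, and let $\varepsilon_0,\dots,\varepsilon_n\ge0$. For every scheme with at most $k/C$ rows there is a $\vec c$, with $\sigma_s(\vec c)_2\le\varepsilon_s$ for all $s$, such that with probability greater than $1/2$,
\[
\norm{\tilde{\vec c}-\vec c}_2\ge C^{-1}\min_{0\le s\le k}(n/k)^{s/k}\varepsilon_s .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:law}
Let $R$ be admissible, $n\ge4K$ and $0\le\delta<K\sup R$.
\begin{enumerate}
\item Let $\min\{n,6K\Psi(\delta/K)\}\le k\le n$. Whenever the error bound of Theorem~\ref{thm:profile}(1) or (2) holds,
\[
R(H_K\tilde{\vec c}-\vec c)\le C\big(\sigma_K(\vec c)_R+\delta+KR(\eta)\big),
\]
where $\eta=0$ in case (1) and $\eta=2^{-B}U$ in case (2). In particular, there is a $(K,R,C,\delta)$-accurate scheme with at most $CK\Psi(\delta/K)$ rows.
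\item Every $(K,R,\Gamma,\delta)$-accurate scheme has
\[
m\ge\frac{K}{C\Gamma}\,\Psi\Big(\frac{512\,\Gamma\delta}{K}\Big).
\]
\item Let $R$ also be subadditive, and let $0<\gamma<1$. A Gaussian matrix with
\[
m\ge C\gamma^{-2}K\,\Psi\Big(\frac{\delta}{3K}\Big)
\]
rows has the $(K,\gamma,\delta)$-weak null space property, on an event of probability at least $1-e^{-\lfloor m/8\rfloor}$ that does not depend on $R,K,\gamma,\delta$. Every matrix with this property has
\[
m\ge\frac{(1-\gamma)K}{C}\,\Psi\Big(\frac{2048\,\delta}{(1-\gamma)K}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The decoders never see $R$, and $K$ enters only in the last truncation. One output is therefore accurate for every $R$ whose cost fits the budget $k$. The failure probability in Theorem~\ref{thm:profile}(2) decays faster than any power of $n$ when $k\ge\log^4n$ and $B$ is polynomial in $n$. If $\delta\ge K\sup R$, the zero vector is an accurate estimate and no measurement is needed.
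\end{remark}

The rest of this section proves Theorem~\ref{thm:law}(1). The first lemma expresses $\Psi$ through a geometric sequence of scales.

\begin{lemma}\label{lem:layers}
Let $g\ge1$ be an integer and $\rho=N^{-1/g}$. Then
\begin{equation}\label{eq:riemann}
\sum_{i=1}^gR(t\rho^i)\le g\overline R(t)\le R(t)+\sum_{i=1}^gR(t\rho^i).
\end{equation}
Let $\epsilon<\sup R$ and take $g=\min\{\lceil2\Psi(\epsilon)\rceil,\lfloor\log_2N\rfloor\}$. Then $\rho\le1/2$, $g\le3\Psi(\epsilon)$, and
\begin{equation}\label{eq:enough}
R(t)>\epsilon\ \Longrightarrow\ R(t)\le32\sum_{i=1}^gR(t\rho^i).
\end{equation}
\end{lemma}
\begin{pf}
Inequality \eqref{eq:riemann} compares the integral of a monotone function with its Riemann sums. The bounds on $\rho$ and $g$ follow from $g\le\log_2N$ and $\Psi(\epsilon)\ge1$. If $g\ge2\Psi(\epsilon)$, then $g\overline R(t)\ge2R(t)$, and \eqref{eq:riemann} gives \eqref{eq:enough}. If $g=\lfloor\log_2N\rfloor$, then $\rho\ge1/4$, and $R(t)\le32R(t\rho)$ by \eqref{eq:growth}.
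\end{pf}

The second lemma shows that a tail which dominates a geometric sequence in $\ell_p$ also dominates it in $R$.

\begin{lemma}\label{lem:major}
Let $R$ be admissible and satisfy \eqref{eq:growth} with $p\in\{1,2\}$. Let $K,g\ge1$ be integers, $0<\rho\le1/2$ and $t\ge0$. If
\[
\sigma_{(i+1)K}(\vec c)_p\ge(2K)^{1/p}\,t\rho^i\qquad(1\le i\le g),
\]
then $\sigma_K(\vec c)_R\ge\frac K3\sum_{i=1}^gR(t\rho^i)$.
\end{lemma}
\begin{pf}
Put $\phi(v)=R(v^{1/p})$ and
\[
\tilde\phi(v)=\inf_{w>0}\phi(w)(1+2v/w).
\]
By \eqref{eq:tangent} and continuity of $R$, we have $\phi\le\tilde\phi\le3\phi$. The function $\tilde\phi$ is concave and nondecreasing, and hence continuous on $[0,\infty)$.

Let $a_1\ge a_2\ge\cdots$ be the numbers $|c_j|^p$ with the $K$ largest removed. Let $b_1\ge b_2\ge\cdots$ consist of $K$ copies of $(t\rho^i)^p$ for each $i\in[g]$. Pad both with zeros. For $(i-1)K\le s<iK$ and $i\in[g]$,
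\[
\sum_{j>s}b_j\le2K(t\rho^i)^p\le\sigma_{(i+1)K}(\vec c)_p^p\le\sum_{j>s}a_j .
\]
For $s\ge gK$ the left side vanishes. By (F5),
\[
3\sum_j\phi(a_j)\ge\sum_j\tilde\phi(a_j)\ge\sum_j\tilde\phi(b_j)\ge\sum_j\phi(b_j),
\]
which is the claim.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:law}(1)]
Take $g$ and $\rho$ from Lemma~\ref{lem:layers} with $\epsilon=\delta/K$. Then $2gK\le k$, since $g\le3\Psi(\epsilon)$ and $2\log_2N\le N$. For $i\in[g]$, the choice $s=(i+1)K$ in \eqref{eq:E} has $s/k\le i/g$, so
\[
\E_k(\vec c)\le\rho^{-i}\sigma_{(i+1)K}(\vec c)_2 .
\]
Thus Lemma~\ref{lem:major} applies with $p=2$ and $t=\E_k(\vec c)/\sqrt{2K}$. Together with \eqref{eq:enough}, it gives
\begin{equation}\label{eq:KRt}
KR(t)\le96\,\sigma_K(\vec c)_R+\delta .
\end{equation}

Let $\vec e=\tilde{\vec c}-\vec c$. By hypothesis, $\norm{\vec e}_2\le\sqrt K\,t_1$ with $t_1=C(t+\eta)$. Let $S$ and $\hat S$ be the sets of $K$ indices that $H_K$ keeps in $\vec c$ and $\tilde{\vec c}$. By \eqref{eq:tangent}, $R(\vec e_{S\cup\hat S})\le4KR(t_1)$.

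Match each $j\in S\setminus\hat S$ with a distinct $j'\in\hat S\setminus S$. Since $|\tilde c_j|\le|\tilde c_{j'}|$, we have $|c_j|\le|c_{j'}|+|e_j|+|e_{j'}|$. By \eqref{eq:quasi},
\[
\begin{aligned}
R(H_K\tilde{\vec c}-\vec c)&=R(\vec e_{\hat S})+R(\vec c_{S\setminus\hat S})+R(\vec c_{[n]\setminus(S\cup\hat S)})\\
&\le18\,\sigma_K(\vec c)_R+76KR(t_1).
\end{aligned}
\]
Finally $R(t_1)\le C(R(t)+R(\eta))$, and \eqref{eq:KRt} completes the proof.
\end{pf}

\section{Connection to the CG prior}\label{sec:cg}

\begin{proposition}
Every CG regularizer \eqref{eq:cg} is admissible.
\end{proposition}
\begin{pf}
It is continuous, even, zero at the origin and strictly increasing on $[0,\infty)$. By H\"older's inequality, $v\mapsto R(\sqrt v)$ is concave, a well-known property of Gaussian scale mixtures \cite{PWKR}. Hence $R(\lambda x)\le\lambda^2R(x)$ for $\lambda\ge1$.
\end{pf}

Table~\ref{tab:cost} lists some costs. Its second and fourth rows are the two regularizers proposed in the experiments of \cite{ROHM}.

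\begin{table}[!ht]
\centering
\caption{The cost of four regularizers, up to absolute constants.}
\label{tab:cost}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Regularizer & $\Psi(\epsilon)$\\
\hline
$|x|^p$, $0<p\le2$ & $1+p\ln N$\\
$|x|/(1+|x|)$ & $\ln N$, for $\epsilon<1/2$\\
$\ln(1+x^2)$ (Cauchy prior) & $1+\ln N/(1+\epsilon)$\\
\eqref{eq:cg} with $\ln Z\sim\mathcal N(0,1)$ & $1+\ln N/\sqrt{1+\epsilon}$\\
\hline
\end{tabular}
\end{table}

\begin{proposition}
The costs are as given in Table~\ref{tab:cost}.
\end{proposition}
\begin{pf}
In the first row, $R(t)/\overline R(t)=p\ln N/(1-N^{-p})$. In the second, $R(1)=1/2$ and $\overline R(1)\le1/\ln N$, and \eqref{eq:range} gives the upper bound.

In the last two rows, $R(x)\asymp x^2$ on $[0,2]$ and $R(x)\asymp\ln^\beta x$ on $[2,\infty)$, with $\beta=1$ and $\beta=2$ respectively. To see this in the log-normal case, note that $\ln z\sim\mathcal N(-1,1)$ under $\mu$. So $\int z^{-2}d\mu$ is finite, and for $x>0$,
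\[
e^{-1/2}\mu(z\ge x)\le e^{-R(x)}\le\mu(z\ge\sqrt x)+e^{-x/2}.
\]
From $\overline R(t)\ln N=\int_{t/N}^tR(x)\,dx/x$ we then get
\[
R(t)/\overline R(t)\asymp1+\ln N/\ln(2+t).
\]
The $t\ge0$ with $R(t)=\epsilon$ has $\ln(2+t)\asymp(1+\epsilon)^{1/\beta}$.
\end{pf}

\begin{remark}
For $p\le1$, the first row agrees with the orders in \cite{CS,FPRU}. The second row shows that, with small slack, $|x|/(1+|x|)$ saves at most a constant factor over $\ell_1$. The log-normal regularizer is quadratic at the origin, so it is not subadditive. It needs order $K(1+\ln N/\sqrt{1+\delta/K})$ measurements, and its entire saving comes from the slack $\delta$.
\end{remark}

\section{The weak null space property for Gaussian matrices}\label{sec:nsp}
With $O(k)$ rows and $n\gg k$, a Gaussian matrix is far from isometric on $k$-sparse vectors. The next lemma bounds its distortion at each sparsity.

\begin{lemma}\label{lem:gauss}
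Let $k\le n$, fix $\vec c$, and let $A$ be Gaussian with $m\ge8k$ rows. Put $\omega_s=(n/k)^{s/(4k)}$. With probability at least $1-e^{-k}$, every $s\le k$ and every $s$-sparse $\vec v$ satisfy
\[
\norm{\vec v-\vec c}_2\le15\,\omega_s\norm{A(\vec v-\vec c)}_2,\quad
\norm{A\vec v}_2\le4\,\omega_s\norm{\vec v}_2 .
\]
\end{lemma}
\begin{pf}
There are $\binom ns\le(n/k)^se^k$ supports of size $s$. For each, apply (F1) with $\xi=(e\omega_s)^{-1}$ to the span of $\vec c$ and the vectors on that support. For a given $s$, the first inequality then fails with probability at most $e^{k-m/2}\le e^{-3k}$.

Next apply (F2) with $u^2=\ln\omega_s+3/4$. We have $1+\sqrt{s/m}+u\le4\omega_s$, so for a given $s\ge1$ the second inequality fails with probability at most $e^{-2k}$. The total is at most $(k+1)e^{-3k}+ke^{-2k}\le e^{-k}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:profile}(1)]
Let $\tilde{\vec c}$ minimize $(n/k)^{s/k}\norm{\vec y-A\vec v}_2$ over all $s\le k$ and all $s$-sparse $\vec v$. Let $s$ attain the minimum in \eqref{eq:E}. By Lemma~\ref{lem:gauss},
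\[
\norm{\tilde{\vec c}-\vec c}_2\le15(n/k)^{s/k}\norm{A(\vec c-H_s\vec c)}_2 .
\]
By (F2) with $u=1/2$, the last norm is at most $2\sigma_s(\vec c)_2$ except with probability $e^{-k}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:law}(3), sufficiency]
If $m\ge n$, the kernel is almost surely trivial. Otherwise put $k=\lfloor m/8\rfloor$, and assume the event of Lemma~\ref{lem:gauss} with $\vec c=\vec 0$. Take $g$ and $\rho$ from Lemma~\ref{lem:layers} with $\epsilon=\delta/(3K)$, and let $K'=\lceil10^{10}\gamma^{-2}K\rceil$. The hypothesis on $m$ gives $k\ge3gK'$.

Let $\vec 0\ne\vec h\in\ker A$ and $i\in[g]$. Let $T$ index the $(i+2)K'$ largest entries of $\vec h$. Cut the remaining entries, in decreasing order of magnitude, into blocks $T_1,T_2,\dots$ of size $K'$. Comparing each block with the $K'$ entries before it gives
\[
\sum_l\norm{\vec h_{T_l}}_2\le\sigma_{(i+1)K'}(\vec h)_1/\sqrt{K'} .
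\]
We have $A\vec h_T=-\sum_lA\vec h_{T_l}$ and $\omega_{(i+2)K'}\,\omega_{K'}\le\rho^{-i}$. Lemma~\ref{lem:gauss} therefore gives
\[
\norm{\vec h}_2\le61\,\rho^{-i}\sigma_{(i+1)K'}(\vec h)_1/\sqrt{K'} .
\]
So Lemma~\ref{lem:major} applies with $p=1$, order $K'$ and $t=\norm{\vec h}_2/(122\sqrt{K'})$. Put $t_0=\norm{\vec h}_2/\sqrt K$. For $|S|\le K$, that lemma and \eqref{eq:growth} yield
\[
R(\vec h_{[n]\setminus S})\ge\sigma_{K'}(\vec h)_R\ge\frac{\sqrt{KK'}}{732}\sum_{i=1}^gR(t_0\rho^i).
\]
Also $R(\vec h_S)\le3KR(t_0)$ by \eqref{eq:tangent}, since $\norm{\vec h_S}_1\le Kt_0$. If $R(t_0)\le\epsilon$, this is at most $\delta$. Otherwise, by \eqref{eq:enough} and the choice of $K'$, it is at most $\gamma R(\vec h_{[n]\setminus S})$. In both cases \eqref{eq:nsp} holds.
\end{pf}

\begin{remark}
Subadditivity cannot be dropped here. For $R=x^2$ and $\delta=0$, property \eqref{eq:nsp} requires $m\asymp n$ \cite{CDD}, while Theorem~\ref{thm:law}(1) still applies.
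\end{remark}

\section{Coupled iterative thresholding}\label{sec:alg}
Thresholding spends about $\log(n/k)$ rows on each coefficient near the current threshold, but only $O(1)$ rows on each coefficient well above it. We therefore split the coordinates into $L$ blocks with geometrically decreasing gains, so that few coefficients are near the threshold at any time. Gains alone would amplify the tail of every signal by a power of $n/k$. To avoid this we make the matrix block triangular, so that finished blocks drop out of the rows still in use.

Let $k$ and $L$ be as in Theorem~\ref{thm:profile}(2), and put
\[
\kappa=k/L,\qquad q=\lceil600k/L^2\rceil,\qquad M=C_1Lq,
\]
where the integer $C_1$ is an absolute constant fixed below. Give the coordinates independent uniform labels $b(j)\in[L]$. \emph{Block} $b$ is the set of coordinates with label $b$.

For $r=1-L,\dots,L$, let $G_r$ be an $M\times n$ matrix whose column $j$ is zero if $b(j)<r$. All other entries are independent $\mathcal N(0,1)$. The measurements are
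\begin{equation}\label{eq:meas}
\vec y_r=8^rG_r\vec x,\qquad x_j=8^{-b(j)}c_j .
\end{equation}
We also measure $V\vec c$, where $V$ is an independent Gaussian matrix with $Ck$ rows. Since $k\ge L^2$, the total number of rows is $O(k)$.

The decoder runs in stages $\ell=\ell_0+1,\dots,L-1$, where $\ell_0=-(B+2L)$. Let $D=\lceil\log_2L\rceil\ge1$. At stage $\ell$, the blocks $b\le\ell$ are frozen, and the others form groups
\[
\begin{aligned}
I_d(\ell)&=\{j:2^d\le b(j)-\ell<2^{d+1}\},\quad0\le d<D,\\
I_D(\ell)&=\{j:b(j)-\ell\ge2^D\}.
\end{aligned}
\]
Group $d$ contains at most $2^d$ blocks. If it is nonempty, it is updated from a window $W_d(\ell)$ of $w_d=\lceil2^{d-1}\rceil$ consecutive indices $r$, ending at $\max\{1,\ell+2^d\}$. For $r\in W_d(\ell)$, the nonzero columns of $G_r$ include all of $I_d(\ell)$, and they all lie in groups $d'\ge d-1$.

Given a parameter $\tau>0$, the threshold for group $d$ is
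\[
\theta_d(\ell)=\tau\,8^{-\ell-1}4^{-d}.
\]

\begin{algorithm}
\caption{Coupled iterative thresholding}\label{alg:cit}
\textbf{Input:} labels $b(j)$, matrices $G_r$, data $\vec y_r$, $\tau$, $B$.\\
\textbf{Initialization:} $\hat{\vec x}=\vec 0$.
\begin{algorithmic}
\For{$\ell=\ell_0+1,\dots,L-1$}
\State $\vec z\gets\hat{\vec x}$
\For{each $d$ with $I_d(\ell)\ne\emptyset$}
\State $\vec v\gets\vec z+\frac1{w_dM}\sum_{r\in W_d(\ell)}G_r^T(8^{-r}\vec y_r-G_r\vec z)$
\State $\hat x_j\gets v_j\mathbf 1\{|v_j|>\theta_d(\ell)\}$ for $j\in I_d(\ell)$
\EndFor
\EndFor
\end{algorithmic}
\textbf{Return:} $\vec c^\tau$ with $c^\tau_j=8^{b(j)}\hat x_j$.
\end{algorithm}

Let $\eta=2^{-B}U$. The decoder runs Algorithm~\ref{alg:cit} for each integer power of two $\tau$ with
\begin{equation}\label{eq:grid}
2^{-L}\eta\le\sqrt\kappa\,\tau\le18U .
\end{equation}
It returns the candidate $\vec c^\tau$ that minimizes $\norm{V\vec c-V\vec c^\tau}_2$. There are $O(B+L)$ candidates and $O(B+L)$ stages, and each stage costs $O(kn)$ operations.

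We first show that some $\tau$ has few coefficients in every range of scales starting at $\tau$. Put
\[
F(\theta)=\sum_{j:\,|c_j|\le2\theta}c_j^2/\theta^2 .
\]

\begin{lemma}\label{lem:level}
Let $\norm{\vec c}_2\le U$. There is a power of two $\tau$ satisfying \eqref{eq:grid} such that
\begin{enumerate}
\item $\sqrt\kappa\,\tau\le16\,\E_k(\vec c)+2\eta$;
\item the set $S=\{j:|c_j|>\tau/2\}$ has at most $5k$ elements;
\item $\sum_{i=0}^{a-1}F(2^i\tau)\le8\kappa\min\{a,L\}$ for every integer $a\ge1$.
\end{enumerate}
\end{lemma}
\begin{pf}
Let $s$ attain the minimum in \eqref{eq:E}. Let $\tau_0$ be the least power of two with $\sqrt\kappa\,\tau_0\ge\sigma_s(\vec c)_2+2^{-L}\eta$. Write $F=F_1+F_2$, where $F_1$ collects the $s$ largest entries.

Each entry contributes at most $16/3$ to $\sum_{i\in\mathbb Z}F(2^i)$, so $\sum_iF_1(2^i)\le16s/3$. Choose an integer $a_*\ge0$ that maximizes
\[
\sum_{i=0}^{a_*-1}\big(F_1(2^i\tau_0)-6\kappa\big),
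\]
and put $\tau=2^{a_*}\tau_0$. The maximum is nonnegative, so $a_*\le s/\kappa\le L$. Since $2^{s/\kappa}=2^{Ls/k}\le8(n/k)^{s/k}$, claim 1 follows. As $\E_k(\vec c)\le U$, so does \eqref{eq:grid}.

The entries outside the $s$ largest have total energy at most $\kappa\tau^2$. Hence at most $4\kappa$ of them exceed $\tau/2$, which gives claim 2. It also follows that $\sum_{i\ge0}F_2(2^i\tau)\le4\kappa/3$.

By maximality of $a_*$, we have $\sum_{i=0}^{a-1}F_1(2^i\tau)\le6\kappa a$. This sum is also at most $16s/3\le6\kappa L$. Claim 3 follows.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:profile}(2)]
Fix $\tau$ and $S$ from Lemma~\ref{lem:level}. They do not depend on the random matrix. Put
\[
q_d=2^dq,\qquad\alpha_d(\ell)=\sqrt{q_d}\,\theta_d(\ell)=\sqrt q\,\tau\,8^{-\ell-1}2^{-3d/2}.
\]
We omit $\ell$ when it is clear.

\emph{Step 1: the labels.} We claim that, with the required probability, for all $\ell$ and $d$,
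\begin{equation}\label{eq:labels}
|S\cap I_d|\le Lq_d,\qquad\sum_{j\in I_d,\ |x_j|\le2\theta_d}x_j^2\le\frac{\alpha_d^2}2 .
\end{equation}
The expected number of elements of $S$ in a block is at most $5k/L$. By (F4), the number exceeds $Lq$ with probability at most $2^{-Lq}$. This gives the first inequality.

For the second, consider the block $\ell+a$, with $a\ge1$. It lies in group $d(a)=\min\{\lfloor\log_2a\rfloor,D\}$. In the units of $\vec c$, its threshold is
\begin{equation}\label{eq:units}
8^{\ell+a}\theta_{d(a)}=2^{i(a)}\tau,\qquad i(a)=3(a-1)-2d(a).
\end{equation}
The integers $i(a)$ increase strictly from $i(1)=0$, and they are less than $6\cdot2^d$ within a group $d<D$.

Divide the sum in \eqref{eq:labels} by $\theta_d^2$. The result is a sum over $j\in[n]$ of independent terms in $[0,4]$. Its mean is $L^{-1}\sum_aF(2^{i(a)}\tau)$, summed over the blocks of the group. By Lemma~\ref{lem:level}(3) and $2^D\ge L$, the mean is at most $48\cdot2^d\kappa/L\le q_d/12$. By (F4), the sum exceeds $q_d/2$ with probability at most $2^{-q/8}$.

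\emph{Step 2: the Gaussian entries.} Fix labels satisfying \eqref{eq:labels}. Let $\mathcal V_d$ be the union, over all $T\subseteq I_d$ with $|T|\le3q_d$, of the subspaces spanned by $\vec x_{I_d}$ and the vectors supported on $(S\cap I_d)\cup T$. Each subspace has dimension at most $CLq_d$. There are at most $e^{CLq_d}$ of them, because $n/q\le2^LL^2$.

For $\vec u$ supported on $I_d$, define
\[
\beta_d(\vec u,\vec w)=\langle\vec u,\vec w\rangle-\frac1{w_dM}\sum_{r\in W_d}\langle G_r\vec u,G_r\vec w\rangle .
\]
This has mean zero, since no column in $I_d$ is masked. We claim that for all $d'\ge d-1$, $\vec u\in\mathcal V_d$ and $\vec w\in\mathcal V_{d'}$,
\begin{equation}\label{eq:bilinear}
|\beta_d(\vec u,\vec w)|\le\frac{2^{d'-d}}{200}\norm{\vec u}_2\norm{\vec w}_2 .
\end{equation}
Take a $1/4$-net of the unit sphere in each subspace. The norm of a bilinear form is at most twice its maximum over two such nets, and there are at most $e^{CL(q_d+q_{d'})}$ pairs of net points in all. Apply (F3) to the $w_dM$ rows of the window, with
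\[
\zeta=\frac{(C+1)L(q_d+q_{d'})}{w_dM}\le\frac{6(C+1)}{C_1}\,2^{d'-d}.
\]
For $C_1$ large enough, \eqref{eq:bilinear} holds except with probability $2e^{-Lq}$ for each triple $(\ell,d,d')$.

Steps 1 and 2 involve $O((B+L)L)$ events, each failing with probability at most $2e^{-k/L^2}$. Assume that none fails.

\emph{Step 3: induction on stages.} We show that after stage $\ell$, for every $d$,
\begin{equation}\label{eq:inv}
\begin{gathered}
\norm{(\hat{\vec x}-\vec x)_{I_d(\ell)}}_2\le\alpha_d(\ell),\\
|\{j\in I_d(\ell)\setminus S:\hat x_j\ne0\}|\le q_d .
\end{gathered}
\end{equation}
For $\ell=\ell_0$ we have $\hat{\vec x}=\vec 0$ and $I_D=[n]$. Also $\alpha_D(\ell_0)\ge U$ by \eqref{eq:grid}, so \eqref{eq:inv} holds.

Assume \eqref{eq:inv} for $\ell-1$, and let $\vec e=\vec z-\vec x$ be the error entering stage $\ell$. We have $I_d(\ell)\subseteq I_d(\ell-1)\cup I_{d+1}(\ell-1)$, where $I_{D+1}=\emptyset$. Hence, at stage $\ell$,
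\[
\vec e_{I_d}\in\mathcal V_d,\qquad\norm{\vec e_{I_d}}_2\le9\alpha_d\qquad\text{for all }d .
\]
Fix $d$, and write the vector computed for group $d$ as $\vec v=\vec x+\boldsymbol\xi$. Let $\vec u\in\mathcal V_d$ be a unit vector. Then $\langle\vec u,\boldsymbol\xi\rangle=\beta_d(\vec u,\vec e)$, and only the groups $d'\ge d-1$ contribute. By \eqref{eq:bilinear},
\[
|\langle\vec u,\boldsymbol\xi\rangle|\le\frac{9\alpha_d}{200}\sum_{i\ge-1}2^i\,2^{-3i/2}\le\frac{\alpha_d}4 .
\]
Therefore
\begin{equation}\label{eq:xi}
\norm{\boldsymbol\xi_{(S\cap I_d)\cup T}}_2\le\alpha_d/4\qquad(T\subseteq I_d,\ |T|\le q_d).
\end{equation}

By \eqref{eq:units}, each $j\in I_d\setminus S$ has $|x_j|\le\theta_d/2$. It survives the threshold only if $|\xi_j|>\theta_d/2$. By \eqref{eq:xi}, the set $T$ of such survivors has fewer than $q_d$ elements. This is the second half of \eqref{eq:inv}.

A surviving coordinate has new error $|\xi_j|$. A discarded coordinate has new error $|x_j|$. If a discarded coordinate has $|x_j|>2\theta_d$, then $j\in S$ and $|x_j|\le2|\xi_j|$. By \eqref{eq:xi} and \eqref{eq:labels},
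\[
\norm{(\hat{\vec x}-\vec x)_{I_d}}_2^2\le4(\alpha_d/4)^2+\alpha_d^2/2\le\alpha_d^2 .
\]
This completes the induction.

\emph{Step 4: the output.} Block $b$ is last updated at stage $b-1$, as group $0$. Its error in the units of $\vec c$ is at most $8^b\alpha_0(b-1)=\sqrt q\,\tau$. Thus
\[
\norm{\vec c^\tau-\vec c}_2\le\sqrt{Lq}\,\tau\le25\sqrt\kappa\,\tau\le C\big(\E_k(\vec c)+\eta\big).
\]
The candidates are independent of $V$. By (F3), except with probability $C(B+L)e^{-k}$, the matrix $V$ preserves the norms of all their errors within a factor of $2$. The selected candidate then has at most four times the error of $\vec c^\tau$.
\end{pf}

\section{Lower bounds}\label{sec:lower}
All the lower bounds come from one family of signals.

\begin{definition}
Let $g\ge1$ be an integer, $\rho=N^{-1/g}$ and $t>0$. A \emph{layered signal} is a sum
\[
\vec c=\vec c^0+\vec c^1+\dots+\vec c^g+\vec c^*,
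\]
where $\vec c^i$ is $K$-sparse with all nonzero entries equal to $\pm t\rho^i$, and $\vec c^*$ is $gK$-sparse with $\norm{\vec c^*}_2^2\le4gK(t/N)^2$.
\end{definition}

\begin{proposition}\label{prop:hard}
Let $N\ge e^{64}$ and $1\le m\le gK/64$. For every scheme with $m$ rows and every $t>0$, there is a layered signal such that, with probability greater than $1/2$, at least $K/2$ entries of $\Delta(A\vec c)-\vec c^0$ have magnitude at least $t/2$.
\end{proposition}
\begin{pf}
Suppose not. We construct a random signal, and bound from both sides the information that its measurements carry.

Fix $K$ disjoint buckets of $N_1=\lfloor N\rfloor$ coordinates. For $i=0,\dots,g$, let $\vec c^i$ have one entry $\pm t\rho^i$ in each bucket. All positions and signs are independent and uniform. Write $X=(\vec c^0,\dots,\vec c^g)$, and let $Q=(g+1)K$ be its number of nonzero entries.

Let $J=(J_1,\dots,J_{gK})$ be independent uniform coordinates in the union of the buckets. Form $\vec c^*$ by adding an independent $\mathcal N(0,t^2N^{-4})$ variable at each $J_l$. Put $\vec y=A(\sum_i\vec c^i+\vec c^*)$ and $\Omega=(A,\Delta)$.

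\emph{The information is large.} Given $\vec y$, $\Omega$ and $\vec c^0,\dots,\vec c^{i-1}$, we can form the measurements of
\[
\rho^{-i}(\vec c^i+\dots+\vec c^g+\vec c^*).
\]
Since $\rho^{-i}\le N$, Markov's inequality shows that this is a layered signal with probability at least $3/4$. Apply $\Delta$, and in each bucket guess the position of the largest output entry in magnitude.

By our supposition, with probability at least $3/8$, at least half of the guesses are the positions of $\vec c^i$. The average probability of a correct guess is thus more than $1/8$. Fano's inequality in each bucket, and independence of the buckets, give
\[
I(\vec c^i;\vec y\mid\Omega,\vec c^0,\dots,\vec c^{i-1})\ge K\big(\tfrac18\ln N_1-\ln2\big).
\]
By the chain rule,
\begin{equation}\label{eq:infolow}
I(X;\vec y\mid\Omega)\ge Q\big(\tfrac18\ln N_1-\ln2\big).
\end{equation}

\emph{The information is small.} Let $\vec a_j$ be the columns of $A$, and let $\Sigma=\sum_l\vec a_{J_l}\vec a_{J_l}^T$. Call $j$ \emph{covered} if $\vec a_j\vec a_j^T\preceq\Sigma$.

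Draw one more uniform coordinate $J_0$, and let $\Sigma'=\Sigma+\vec a_{J_0}\vec a_{J_0}^T$. The $gK+1$ numbers $\vec a_{J_l}^T(\Sigma')^{+}\vec a_{J_l}$ are exchangeable, and their sum is at most $m$. If the one with $l=0$ is at most $1/2$, then $\vec a_{J_0}\vec a_{J_0}^T\preceq\Sigma'/2$, so $J_0$ is covered. A uniform coordinate is therefore uncovered with probability at most $2m/(gK)\le1/32$.

Let $Y$ record, for each of the $Q$ entries, whether its position is covered, and if not, its position and sign. Then
\[
H(Y\mid\Omega,J)\le Q\big(\ln2+\tfrac1{32}\ln(2N_1)\big).
\]
Given $(\Omega,J,Y)$, subtract the uncovered entries from $\vec y$ and whiten the noise $A\vec c^*$. What remains is a Gaussian channel on the range of $\Sigma$, of dimension at most $m$. Each covered entry contributes an input of norm at most $N^2$, with an independent sign. The expected input energy is thus at most $QN^4$.

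Since $X$ is independent of $(\Omega,J)$, the capacity of the Gaussian channel gives
\begin{equation}\label{eq:infoup}
I(X;\vec y\mid\Omega)\le H(Y\mid\Omega,J)+\frac m2\ln\Big(1+\frac{QN^4}m\Big).
\end{equation}
The last term is at most $Q/2+2m\ln N$. Comparing \eqref{eq:infolow} and \eqref{eq:infoup},
\[
Q\big(\tfrac3{32}\ln N_1-\tfrac{65}{32}\ln2-\tfrac12\big)\le2m\ln N .
\]
For $N\ge e^{64}$ the bracket is at least $\frac1{16}\ln N$. Hence $Q\le32m$, which contradicts $m\le gK/64$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:law}(2)]
Fix $t$ with $R(t)>512\,\Gamma\delta/K$, and put $\psi=R(t)/\overline R(t)$. We must show that $m\ge K\psi/(C\Gamma)$.

First we show that $m>K/2$. Suppose not, and let $\vec c=\lambda\vec u$, with $\vec u$ standard Gaussian on $K$ fixed coordinates. Given the scheme and the data, $\vec u$ is Gaussian, and its covariance is a projection of rank at least $K/2$. At least $K/3$ of its coordinates therefore have conditional variance at least $1/4$. As $\lambda\to\infty$, all these coordinates of $\vec c$ are estimated with error at least $t$, with probability tending to one. The error is then at least $KR(t)/3>\Gamma\delta$. Since $\sigma_K(\vec c)_R=0$, this contradicts accuracy.

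Now put $g=\lfloor\psi/(10^5\Gamma)\rfloor$. If $g=0$, the bound $m>K/2$ suffices. If $g\ge1$, then \eqref{eq:range} gives $N\ge e^{64}$ and $\rho\le1/2$. Suppose $m\le gK/64$. Take $\vec c$ from Proposition~\ref{prop:hard}, and let $\vec w=\vec c-\vec c^0$.

We have $|w_j|\le2\max_{i\ge1}|c^i_j|+|c^*_j|$. By \eqref{eq:tangent}, $R(\vec c^*)\le9gKR(t/N)\le9gK\overline R(t)$. With \eqref{eq:quasi} and \eqref{eq:riemann}, we get
\[
\sigma_K(\vec c)_R\le R(\vec w)\le180\,gK\overline R(t).
\]
The accuracy event and the event of Proposition~\ref{prop:hard} intersect. On their intersection,
\[
\frac{KR(t)}{16}\le\frac K2R(t/2)\le R\big(\Delta(A\vec c)-\vec c^0\big)\le16\,\Gamma\big(R(\vec w)+\delta\big).
\]
As $16\,\Gamma\delta<KR(t)/32$, this gives $\psi<92160\,\Gamma g$, contrary to the choice of $g$. Hence $m>gK/64\ge K\psi/(C\Gamma)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:law}(3), necessity]
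Assume \eqref{eq:nsp}, and fix $\zeta>0$. Let $\Delta(\vec y)$ minimize $R$ over the solutions of \eqref{eq:model} to within $\zeta$. It can be chosen measurably, since $R$ is continuous. Let $\vec h=\Delta(A\vec c)-\vec c$, and let $S$ index the $K$ largest entries of $\vec c$. As in \cite{ROHM}, subadditivity and $R(\vec c+\vec h)\le R(\vec c)+\zeta$ give
\[
R(\vec h_{[n]\setminus S})\le R(\vec h_S)+2\sigma_K(\vec c)_R+\zeta .
\]
With \eqref{eq:nsp}, this yields
\[
R(\vec h)\le\frac4{1-\gamma}\big(\sigma_K(\vec c)_R+\delta+\zeta\big).
\]
Apply part (2) with $\Gamma=4/(1-\gamma)$ and slack $\delta+\zeta$. Then let $\zeta\to0$; the definition of $\Psi$ makes it right continuous.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:profile}(3)]
Let $\Lambda=n/k\ge e^{64}$ and $E=\min_{s\le k}\Lambda^{s/k}\varepsilon_s$. We may assume $E>0$. Put
\[
g=\lfloor\tfrac14\log_2\Lambda\rfloor,\quad K=\lfloor k/(3g)\rfloor,\quad t=\frac{E}{513\sqrt K}.
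\]
Then $k/6\le gK\le k/3$, $N\ge\Lambda$, $\rho\le1/16$ and $\Lambda^{1/g}\le256$. For $m\le k/384$, take $\vec c$ from Proposition~\ref{prop:hard}. It is $k$-sparse, and $\norm{\vec c^*}_2\le\sqrt K\,t/\Lambda$.

For $s\le k$, removing the first $\lfloor s/K\rfloor$ layers gives
\[
\sigma_s(\vec c)_2\le\sqrt K\,t\big(2\rho^{\lfloor s/K\rfloor}+\Lambda^{-1}\big)\le513\sqrt K\,t\,\Lambda^{-s/k}\le\varepsilon_s .
\]
Also $\norm{\vec c-\vec c^0}_2\le\sqrt K\,t/10$. With probability greater than $1/2$ we have $\norm{\tilde{\vec c}-\vec c^0}_2\ge\sqrt{K/8}\,t$, and then $\norm{\tilde{\vec c}-\vec c}_2\ge\sqrt K\,t/4=E/2052$.
\end{pf}

\section{Discussion}\label{sec:disc}
The number of measurements needed for generalized sparse recovery is governed by the cost $\Psi$, up to constant factors in the number of rows and in the slack. For subadditive regularizers the same quantity governs the weak null space property. The saving over $\ell_1$ can be as large as the whole factor $\log(n/K)$, and obtaining it requires neither minimizing $R$ nor knowing it.

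The results have limits. The constants are large and we have not optimized them. The fast decoder uses a designed matrix, and it succeeds with high probability for each signal, not for all signals at once. We also prove nothing about the reweighted least squares algorithm of \cite{ROHM}. These points suggest the following questions.
\begin{enumerate}
\item For subadditive $R$, can a polynomial-time decoder attain $O(K\Psi)$ rows uniformly over all signals?
\item Does reweighted least squares attain \eqref{eq:E} on the matrix \eqref{eq:meas}?
\item What replaces $\Psi$ when the CG scales are dependent, so that $R$ is not separable?
\end{enumerate}

\appendix
We use the following standard facts. In (F1) and (F2), $A$ is a Gaussian matrix with $m\ge8$ rows, restricted to a fixed subspace of dimension $d$.

\noindent(F1) If $d\le m/2$ and $0<\xi\le1$, the least singular value is below $\xi/(2e)$ with probability at most $\xi^{m/2}$ \cite[Prop.~A.3]{HMT}.

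\noindent(F2) For $u\ge0$, the largest singular value exceeds $1+\sqrt{d/m}+u$ with probability at most $e^{-mu^2/2}$ \cite[Thm.~9.26]{FR}.

\noindent(F3) Let $(X_i,Y_i)$, $i\in[m]$, be independent pairs of centered Gaussian variables with variances at most one. For $\zeta>0$, the average of $X_iY_i$ differs from its mean by more than $C(\sqrt\zeta+\zeta)$ with probability at most $2e^{-m\zeta}$ \cite[Lem.~2.7.7, Cor.~2.8.3]{Ver}.

\noindent(F4) If $X$ is a sum of independent variables with values in $[0,1]$ and $x\ge6\,\mathbb EX$, then $\mathbb P(X\ge x)\le2^{-x}$. This is Chernoff's bound.

\noindent(F5) Let $(a_j)$ and $(b_j)$ be nonincreasing nonnegative sequences of equal finite length, with $\sum_{j>s}a_j\ge\sum_{j>s}b_j$ for all $s\ge0$. Then $\sum_j\phi(a_j)\ge\sum_j\phi(b_j)$ for every continuous, concave, nondecreasing $\phi$ \cite[Prop.~4.B.2]{MOA}.

\end{document}
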